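# Two Dimensions per Node: A Sharp Threshold for Generating Hypergraphs with Node-Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperlink attributes often depend on the particular nodes in a hyperlink: the calories of a recipe come from its ingredients. Joint latent space generators such as ReLaSH decode a hyperlink and its attributes independently from one embedding, and rely on an unrestricted embedding distribution to carry their dependence. We ask how many latent dimensions this takes. For sparse hypergraphs, we prove that every node of a hyperlink that influences the attributes costs asymptotically two dimensions, whatever the embedding distribution and the attribute decoder. A scanning embedding attains this cost for several natural classes of attributes. For these classes there is a zero–one law: below a critical dimension every synthetic hypergraph can be distinguished from a real one, and above it some generator is indistinguishable. Over a wide range, the critical dimension does not depend on the strength of the influence. One binary attribute, or an additive perturbation of the ReLaSH attribute model with vanishing variance, raises it from a constant to twice the hyperlink size. We also determine the best accuracy of an additive attribute at every smaller dimension.

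## 1 INTRODUCTION

Many data sets consist of sets of entities together with measurements on those sets. A recipe is a set of ingredients with nutritional values, and a medical record is a set of diagnoses with a length of stay. Such data form a hypergraph with hyperlink attributes. A useful synthetic version must preserve the relation between each hyperlink and its attributes. For instance, removing butter from a recipe should lower its fat content.

Ma et al. (2026) propose ReLaSH for this task and apply it to both kinds of data. The method embeds each record in a low-dimensional space and learns the embedding distribution without parametric restrictions. It then decodes nodes through a logistic model and attributes through a separate model. Its theory assumes that the data follow this model, so that nodes have no direct effect on attributes. This leaves a basic question: *if attributes do depend on the nodes, how many more latent dimensions are needed?* For a single additive attribute, one extra coordinate storing its value might seem enough. We show that the required number is twice the size of a hyperlink.

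Theory for related hypergraph and network models concerns estimation and generation under a specified latent model (Zhang et al., 2022; Wu et al., 2024; 2025; Hong et al., 2026; Li et al., 2026). Conditional independence is known to restrict observable distributions (Holland & Rosenbaum, 1986). In the other direction, Cui & Xu (2026) show that, for a fixed number of binary responses and almost every parameter, a flexible latent distribution can absorb a sufficiently weak omitted factor. These works do not determine the dimension needed for a given joint law of hyperlinks and attributes.

The closest work on dimension concerns the representation of sets by half-spaces (Cover, 1965; Bangachev et al., 2026). All sets of size at most $\ell$ can be represented in dimension $2\ell+1$ (Alon et al., 1985; Chanpuriya et al., 2020; Grivas et al., 2024). In that problem the embedding is required to identify the set. Our generator has a stochastic decoder, is never asked to reconstruct a hyperlink, and may have to reproduce only one noisy attribute. We show that it must pay the same price anyway. Our contributions are as follows.

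1. We prove lower bounds on the generation error for arbitrary attributes, in terms of the number of influential nodes in a hyperlink (Theorems 1 and 2). The main step shows that the posterior mean embedding of any accurate generator separates these nodes from almost all others.

2. We construct an embedding that records part of a hyperlink and leaves the remaining nodes with their correct distribution (Proposition 1). Together with the lower bounds, it gives sharp thresholds for additive, rank-based and binary attributes (Corollary 1).

3. We find the optimal trade-off between dimension and the accuracy of an additive attribute (Theorem 3). We also show that embeddings of bounded norm fail in every dimension when node effects do not vanish (Proposition 2).

Section 2 gives the setup and the construction. Section 3 contains the main results, Section 4 applies them, and Section 5 concludes. Supporting lemmas and all proofs are in the appendix.

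## 2 JOINT LATENT SPACES WITH NODE-DEPENDENT ATTRIBUTES

### 2.1 NOTATION

We identify a hyperlink $e\subseteq[n]$ with its indicator vector $(e_i)$ and call its nodes *members*. We write $e-i$ and $e+j$ for deletion and insertion. For a law $P$ of a hyperlink $E$ and an attribute $X$, let $P(e)=P(E=e)$, and let $P_{X|e}$ be the conditional law of $X$. Attributes take values in any standard Borel space. The logistic function is $\sigma$, and $a\ll b$ means $a/b\to0$ as $n\to\infty$. Positive constants $c,C$ may change between occurrences. They depend only on quantities declared fixed, and never on $n$, the latent dimension, or the generator.

### 2.2 SETUP AND THE CLASS OF GENERATORS

**Definition 1.** *A law $Q$ of $(E,X)$ is a $k$-dimensional generator if there are a bounded random vector $U\in\mathbb R^k$ and parameters $a_i\in\mathbb R$, $z_i\in\mathbb R^k$ such that, given $(U,X)$, the indicators $E_i$ are independent with*

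$$Q(i\in E\mid U,X)=\sigma(a_i+z_i^\top U).$$

*Let $\mathcal G_k$ be the total variation closure of this class. For the data law $P$, define*

$$\Delta_k=\inf_{Q\in\mathcal G_k}d_{\rm TV}(P,Q).$$

Every trained ReLaSH model with latent blocks of dimensions $(k_1,k_2,k_3)$ belongs to $\mathcal G_{k_2+k_3}$. The attribute-only dimension, the attribute decoder and the latent generator are unrestricted. The closure includes unbounded embeddings and decoders that threshold the node probabilities at fixed levels. Conversely, Definition 1 is the architecture that Ma et al. (2026) use for recipes and medical records, where attributes are generated jointly with the hyperlink embedding. Thus $\Delta_k$ is the error that remains with unlimited data and computation.

We let the hyperlinks follow the ReLaSH model exactly, so that any difficulty comes from the attributes.

**Assumption 1** (Hyperlink model). *Fix $r\ge0$, $M\ge1$ and a distribution $\mu$ on $\{v\in\mathbb R^r:\|v\|\le M\}$. Given $V\sim\mu$, the nodes join $E$ independently with probabilities $\rho_i(V)=\sigma(\alpha_i+\zeta_i^\top V)$. Here $\|\zeta_i\|\le M$, $|\alpha_i-\bar\alpha|\le M$, and $n^{-1}\sum_i\zeta_i\zeta_i^\top\succeq M^{-1}I_r$. The quantity $s=ne^{\bar\alpha}$ satisfies $1\ll s\ll n$.*

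Hyperlinks then have size of order $s$. The case $r=0$ gives independent nodes. The law of $X$ given $(V,E)$ is arbitrary.

### 2.3 A SCANNING EMBEDDING

Fix an ordering of the nodes. A *stopping rule* is a map $e\mapsto T(e)\in\{0,\dots,n\}$ such that whether $T(e)=t$ depends only on $e\cap[t]$. Let $F=E\cap[T]$ be the members found before stopping.

**Proposition 1.** *Under Assumption 1, if $X$ and $E$ are conditionally independent given $(V,T,F)$, then*

$$\Delta_k\le P(2|F|\ge k-r).$$

The rule $T=n$ applies to every attribute and recovers the known polynomial representation of sparse sets. For other rules, we rescale that representation geometrically along the ordering, so that it has no effect on the unscanned nodes.

## 3 THEORETICAL RESULTS

Let $I(e,e')=d_{\rm TV}(P_{X|e},P_{X|e'})$ measure how much the attribute distribution differs between two hyperlinks.

**Definition 2.** *A member $i\in e$ is $\beta$-influential if $I(e,e-i)\ge\beta$. The number of such members is $N_\beta(e)$.*

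**Theorem 1.** *Suppose Assumption 1 holds and fix $\eta>0$. For all large $n$, every attribute, every $k$ and every $\beta\in(0,1]$,*

$$\Delta_k\ \ge\ c\beta^2\left[P\left\{N_\beta(E)\ge \frac k2+\eta s\right\}-Ce^{-cs\beta^2}\right].$$

*If $r=0$, the term $e^{-cs\beta^2}$ can be replaced by $e^{-cs}$.*

The strength $\beta$ affects the size of the error bound, but the cost remains two dimensions per influential node. To see why, consider independent nodes and a generator that is exactly correct. Deleting an influential member changes the posterior law of $X$, and hence that of $U$. A likelihood identity then puts that member's posterior mean logit strictly above $\alpha_i$. The same identity puts the posterior mean logit of each non-member at or below $\alpha_i$. One half-space therefore separates the influential members from the non-members, however noisy the decoder is. A half-space containing few nodes can capture only about $k/2$ members of a random hyperlink.

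When $r\ge1$, Theorem 1 applies to influences above the scale $s^{-1/2}$. This restriction is necessary, since a deletion also carries information about $V$ (Remark 1). Weaker direct effects can be detected by replacing a member with a node that has a similar true embedding.

Partition $[n]$ into $L$ groups such that $\|\zeta_i-\zeta_j\|\le h$ within each group, and let $G(i)$ be the group of $i$. Call $i\in e$ *$(\beta,\delta)$-irreplaceable* if $I(e,e-i+j)\ge\beta$ for at least $(1-\delta)|G(i)|$ nodes $j\in G(i)\setminus e$. Let $N'_{\beta,\delta}(e)$ count these members.

**Theorem 2.** *Suppose Assumption 1 holds and fix $\eta>0$. There is $\delta>0$ such that, for all large $n$, every attribute, every such partition, every $k$ and every $\beta\in(0,1]$,*

$$\Delta_k\ \ge\ c\beta^2\left[P\left\{N'_{\beta,\delta}(E)\ge\frac{k+L}2+\eta s\right\}-Ce^{-cs}-Ce^{-cs\beta^2/h^2}\right].$$

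The scanning embedding uses very large norms, whereas the estimator of Ma et al. (2026) keeps all norms bounded. Additional dimensions cannot compensate for that constraint.

**Proposition 2.** *Suppose Assumption 1 holds and fix $\eta>0$. For all large $n$ and every $\beta\in(0,1]$, a generator $Q$ of any dimension with $\|U\|\max_i\|z_i\|\le\Lambda$ almost surely satisfies*

$$d_{\rm TV}(P,Q)\ \ge\ c\beta^2\left[P\{N_\beta(E)\ge\eta s\}-\frac{C(\Lambda+1)}{\beta^2\sqrt s}\right].$$

We next determine what can be achieved below the critical dimension. For weights $|w_i|\le1$, let $w(e)=\sum_{i\in e}w_i$. Let $S_k(e)$ be the sum of $w_i^2$ over $i\in e$ after the $\lfloor k/2\rfloor$ largest terms are discarded.

**Theorem 3.** *Suppose Assumption 1 holds, and let $k=k_n>r$.*

*(i) Fix $t>0$. Every sequence $Q\in\mathcal G_k$ with a real attribute and $d_{\rm TV}(Q_E,P_E)\to0$ satisfies*

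$$Q\{|X-w(E)|\le t\sqrt s\}\ \le\ P\{S_k(E)^{1/2}|\xi|\le t\sqrt s\}+o(1),$$

*where $\xi$ is standard normal and independent of $E$. One sequence $Q\in\mathcal G_k$ with $Q_E=P_E$ attains equality, up to $o(1)$, for every fixed $t$.*

*(ii) Suppose that $|w_i|\ge c_0$ for all $i$ and a fixed $c_0>0$, and that $X-w(E)=o_p(\sqrt s)$ under $P$. Then, for every fixed $\eta>0$,*

$$P(2|E|\ge k+\eta s)-o(1)\ \le\ \Delta_k\ \le\ P(2|E|\ge k-r).$$

By part (i), an optimal generator of realistic recipes accounts for the $k/2$ most caloric ingredients of each recipe. The other ingredients produce an unavoidable Gaussian discrepancy between the reported and the actual calories. By part (ii), when the attribute is measured accurately, the optimal error is essentially the fraction of hyperlinks with more than $k/2$ nodes.

## 4 EXAMPLES

We now compare entire hypergraphs with $m$ independent records. For $J\subseteq[n]$, put

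$$\ell(J)=\max_{v\in\operatorname{supp}\mu}\sum_{i\in J}\rho_i(v).$$

The first two examples add direct node effects to the ReLaSH attribute model:

$$X=\gamma+b^\top V+\sum_{i\in E}w_i+\xi.\tag{1}$$

Here $\gamma$ and $b$ are fixed, and $\xi$ is independent standard normal noise. Let $w_0=w_{0,n}\in(0,1]$.

- **(a) Arbitrary weights.** In (1), $w_i=0$ outside $J$ and $|w_i|\ge w_0$ on $J$. Assume $w_0\gg m^{-1/4}$, and also $w_0\gg s^{-1/2}$ if $r\ge1$. Set $\ell=\ell(J)$.
- **(b) Generic weights.** In (1), $r\ge1$ and $w_i=w_0\omega_i$, where the $\omega_i$ are drawn once, independently, from a fixed atomless law. Assume $w_0\gg\max\{m^{-1/4},s^{-1/2-1/r}\}$. Set $\ell=\ell([n])$.
- **(c) Leading nodes.** $X$ lists the first $\ell$ members of $E$ in a fixed ranking, or all members if there are fewer. Assume $\ell\le\ell([n])$.
- **(d) One bit.** Here $r=0$, all $\alpha_i$ are equal, and $X=\mathbf 1\{|E|>\ell\}$ with $\ell=\lfloor\mathbb E|E|\rfloor$. Assume $m\gg s$.

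**Corollary 1** (Zero–one law). *Suppose Assumption 1 holds, $m\to\infty$ and $\log m\ll s$. In each of (a)–(d), for every fixed $\eta>0$,*

$$\inf_{Q\in\mathcal G_k}d_{\rm TV}(P^{\otimes m},Q^{\otimes m})\longrightarrow\begin{cases}1,&k\le2\ell-\eta s,\\0,&k\ge2\ell+\eta s.\end{cases}$$

*In (b), convergence is in probability over the weights.*

For $m\asymp n$, the condition $\log m\ll s$ is slightly stronger than the sparsity assumption of Ma et al. (2026). When all $w_i$ vanish, model (1) needs only $r$ dimensions. Example (b) allows centered, bounded $\omega_i$ with $w_0\ll s^{-1/2}$, in which case the added term has vanishing variance. The critical dimension nevertheless rises to $2\ell([n])$, twice the largest conditional mean hyperlink size.

## 5 CONCLUSION

A shared embedding with a logistic hyperlink decoder needs two dimensions for each node that influences the attributes, and a more flexible latent generator cannot reduce this cost. The guarantees for ReLaSH under correct specification are unaffected, but low dimension is not stable under small direct node effects. The cost disappears if the attribute decoder also receives the generated hyperlink, since every law in Section 4 is then represented with $r$ latent dimensions.

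Some questions remain. Our results require $s\to\infty$. We have not shown that the count of influential nodes determines the dimension for every attribute, or that the lower limits on $w_0$ in Corollary 1 are optimal.

## APPENDIX

Appendix A states the supporting results, and Appendix B contains the proofs. Assumption 1 holds throughout, and $n$ is large. Our lower bounds are uniform over generators, so it suffices to prove them before taking the closure in Definition 1.

## A ADDITIONAL THEORETICAL RESULTS

Put $K=e^{M+M^2}$. Given $V$, the odds of each node lie between $s/(Kn)$ and $Ks/n$. Hence

$$\rho_i(v)\le\frac{Ks}n,\qquad \frac{s}{Kn}\le\frac{P(e+i)}{P(e)}\le\frac{Ks}n\quad(i\notin e),\qquad P(|E|>2Ks)\le e^{-Ks/3}.\tag{2}$$

For a generator $Q$, define

$$\bar U(e)=\mathbb E_Q[U\mid e],\qquad \bar V(e)=\mathbb E_P[V\mid e],\qquad \kappa(e)=\mathbb E_P[\|V-\bar V(e)\|^2\mid e],$$

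$$f_i(u,v)=a_i-\alpha_i+z_i^\top u-\zeta_i^\top v,\qquad g_i(e)=f_i(\bar U(e),\bar V(e)).$$

For $0<\tau\le1/100$, call $e$ *good* if $\|P(e,\cdot)-Q(e,\cdot)\|_1\le\tau P(e)$, and *bad* otherwise. Here $P(e,\cdot)$ is the measure $P(E=e,X\in\cdot)$. Summing over the bad hyperlinks gives

$$P(E\text{ is bad})\le 2d_{\rm TV}(P,Q)/\tau.\tag{3}$$

**Lemma 1** (Comparison of posterior means). *Suppose $e,e'$ differ in at most two nodes, and let $y=\sum_i(e_i-e_i')\zeta_i$. For a constant $C_0$,*

$$d_{\rm KL}(P_{V|e}\|P_{V|e'})\le C_0\|y\|^2\kappa(e).\tag{4}$$

*If both hyperlinks are good, then*

$$\sum_i(e_i-e_i')g_i(e)\ \ge\ 2\{I(e,e')-2\tau\}_+^2-4\tau-C_0\|y\|^2\kappa(e).\tag{5}$$

The Bayes calculation behind this lemma is a form of the Dutch identity of Holland (1990).

**Lemma 2.** *For all $x>0$, $P\{\kappa(E)>x\}\le Ce^{-csx}$. If $r=0$, then $\kappa\equiv0$.*

A *cut* of affine functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^d$ is a set $\{i:\varphi_i(u)>0\}$ with $u\in\mathbb R^d$. The next two lemmas follow from the arguments of Clarkson & Shor (1989) and Seidel (1995), and the second is related to shallow packing bounds (Dutta et al., 2016). We include proofs to control the dependence on $d$.

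**Lemma 3.** *For $q\in(0,1]$, the number of cuts with at most $H$ elements is at most $2^{H+2d+1}q^{-d/2}e^{qN}$.*

**Lemma 4.** *Fix $\eta>0$. There is $\delta_0>0$ such that, for every $d$ and any $n$ affine functions on $\mathbb R^d$, the following holds with $P$-probability at least $1-Ce^{-cs}$: $|E|\le2Ks$, and every cut $A$ with $|A|\le\delta_0n$ satisfies $|E\cap A|<d/2+\eta s$.*

**Remark 1.** The scale $s^{-1/2}$ in Theorem 1 cannot be improved. Take $r=1$, $\zeta_i=1$, $V$ uniform on $[-1,1]$, and $X=V$, so that $\Delta_1=0$. The posterior log-density of $V$ has second derivative at least $-Cs$, and its mode is interior with probability tending to one. On that event the density is at most $C\sqrt s$. Deleting a member multiplies it by $e^{v_1-v}$ for some $v_1\in[-1,1]$. Thus $I(e,e-i)\ge c\,\mathbb E[|V-v_1|\mid e]\ge cs^{-1/2}$ for every member $i$.

## B PROOFS OF MAIN RESULTS

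*Proof of Proposition 1.* We may assume $d=k-r\ge1$. Draw $(V,E,X)$ from the data law. If $2|F|<d$, set

$$\pi(x)=\tfrac12-\prod_{j\in F}(x-j)^2.$$

This polynomial has degree at most $d-1$, is positive on $F$, and is negative at all other integers. If $2|F|\ge d$, set $\pi=0$. Let $\boldsymbol\pi\in\mathbb R^d$ be its coefficient vector. For $\lambda>1$, put

$$U=(V,\lambda^{T+1/2}\boldsymbol\pi),\qquad z_i=\bigl(\zeta_i,\lambda^{-i}(1,i,\dots,i^{d-1})\bigr),\qquad a_i=\alpha_i.$$

Keep $X$ and decode a new hyperlink from $U$. This is a $k$-dimensional generator with logits

$$\alpha_i+\zeta_i^\top V+\lambda^{T+1/2-i}\pi(i).$$

On $\{2|F|<d\}$, as $\lambda\to\infty$, the last term tends to $+\infty$ on $F$, to $-\infty$ on $[T]\setminus F$, and to zero for $i>T$. By the stopping property and the assumed conditional independence, the limiting decoder is the law of $E$ given $(V,T,F,X)$. Dominated convergence gives the bound. $\square$

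*Proof of Lemma 1.* By Bayes' rule,

$$\frac{dQ_{U,X|e}}{dQ_{U,X|e'}}(u,x)=\frac{Q(e')}{Q(e)}\exp\Big\{\sum_i(e_i-e_i')(a_i+z_i^\top u)\Big\}.$$

Taking logarithms and expectations given $e$ yields

$$d_{\rm KL}(Q_{U,X|e}\|Q_{U,X|e'})=\sum_i(e_i-e_i')\{a_i+z_i^\top\bar U(e)\}-\log\frac{Q(e)}{Q(e')}.\tag{6}$$

The same identity holds for $P_{V|e}$, with $(\alpha_i,\zeta_i,\bar V,P)$ in place of $(a_i,z_i,\bar U,Q)$. Moreover, $P(e')/P(e)$ is the conditional mean of $\exp\{-\sum_i(e_i-e_i')(\alpha_i+\zeta_i^\top V)\}$ given $e$. Therefore

$$d_{\rm KL}(P_{V|e}\|P_{V|e'})=\log\mathbb E_P\big[e^{-y^\top(V-\bar V(e))}\mid e\big].$$

The exponent is centered and bounded by $4M^2$ in absolute value. On this range $e^x\le1+x+C_0x^2$, which proves (4).

Subtracting the two versions of (6) gives

$$\sum_i(e_i-e_i')g_i(e)=d_{\rm KL}(Q_{U,X|e}\|Q_{U,X|e'})-d_{\rm KL}(P_{V|e}\|P_{V|e'})+\log\frac{Q(e)}{P(e)}-\log\frac{Q(e')}{P(e')}.$$

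For a good $e$ we have $|Q(e)/P(e)-1|\le\tau$. Hence $|\log\{Q(e)/P(e)\}|\le2\tau$ and $d_{\rm TV}(P_{X|e},Q_{X|e})\le\tau$. By data processing and Pinsker's inequality, the first divergence is at least $2\{I(e,e')-2\tau\}_+^2$. This proves (5). $\square$

*Proof of Lemma 2.* Let $r\ge1$ and $\Gamma(v)=\sum_i\rho_i(v)\zeta_i$. On the ball of radius $M$, its Jacobian satisfies $\sum_i\rho_i(1-\rho_i)\zeta_i\zeta_i^\top\succeq csI_r$. Thus $\|\Gamma(v)-\Gamma(v')\|\ge cs\|v-v'\|$ there. Let $\hat V$ minimize $\|\Gamma(v)-\sum_{i\in E}\zeta_i\|$ over the ball. Then

$$\|\hat V-V\|\le\min\Big\{2M,\ \frac Cs\Big\|\sum_i\{E_i-\rho_i(V)\}\zeta_i\Big\|\Big\}.$$

Bernstein's inequality, applied to each coordinate given $V$, yields $P(\|\hat V-V\|>x)\le2re^{-csx^2}$ for all $x>0$. Hence $\mathbb E\exp(cs\|\hat V-V\|^2)\le C$ for a smaller $c$. Since $\kappa(E)\le\mathbb E[\|\hat V-V\|^2\mid E]$, Jensen's inequality gives $\mathbb Ee^{cs\kappa(E)}\le C$. Apply Markov's inequality. $\square$

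*Proof of Lemma 3.* The claim is immediate if $d=0$ or $N<d$. Otherwise choose a point realizing each cut, and lower all functions slightly so that none vanishes at these points. Then perturb the functions into general position. Every original cut now corresponds to an open cell of the arrangement. A cell whose cut has at most $H$ elements has a vertex at which at most $H$ functions are positive. Each vertex touches $2^d$ cells.

Keep each function independently with probability $1/2$. A vertex of the above kind is a vertex of the polyhedron $\{u:\varphi_i(u)\le0\text{ for all kept }i\}$ with probability at least $2^{-H-d}$.

Fix a generic linear height. At each vertex of this polyhedron, at least $\lceil d/2\rceil$ of its $d$ edges go up, or at least that many go down. The vertex is therefore the unique lowest or highest point of a face defined by $\lfloor d/2\rfloor$ hyperplanes. So the polyhedron has at most $2\binom N{\lfloor d/2\rfloor}$ vertices, and the number of cuts is at most $2^{H+2d+1}\binom N{\lfloor d/2\rfloor}$. Finally, $\binom Nj\le q^{-j}e^{qN}$. $\square$

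*Proof of Lemma 4.* The failure event is increasing in $E$. By (2), we may therefore assume that nodes join $E$ independently with probability $p=Ks/n$. We may also assume $d\le4Ks$, since otherwise $|E|\le2Ks$ implies the conclusion.

Set $\delta_0=q$, a small constant. Generate $R$ by keeping each node with probability $p/q$, and generate $E$ by keeping each node of $R$ with probability $q$. Given $E$, each non-member belongs to $R$ with probability at most $p/q$.

Suppose that $|E|\le2Ks$ and a violating cut $A$ exists, and choose it as a function of $E$. Given $E$, the mean of $|A\cap(R\setminus E)|$ is at most $Ks$. With conditional probability at least $1/2$, the following event $B$ therefore occurs: some cut of $(\varphi_i)_{i\in R}$ has at most $4Ks$ elements, of which at least $d/2+\eta s$ lie in $E$.

Given $R$ with $|R|\le2Ks/q$, Lemma 3 and a union bound over subsets of each cut give

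$$P(B\mid R)\le2^{4Ks+2d+1}q^{-d/2}e^{2Ks}\cdot2^{4Ks}q^{d/2+\eta s}\le2(2^{16}e^2)^{Ks}q^{\eta s}.$$

For small enough $q$, this is at most $2e^{-s}$. The events $|E|>2Ks$ and $|R|>2Ks/q$ each have probability at most $e^{-Ks/3}$. The lemma follows. $\square$

*Proof of Theorem 1.* Let $Q$ be a $k$-dimensional generator. Put $\varepsilon=d_{\rm TV}(P,Q)$ and $\tau=\beta^2/100$. By (2),

$$\mathbb E\,\#\{i\in E:E-i\text{ is bad}\}=\sum_{e\text{ bad}}\sum_{i\notin e}P(e+i)\le Ks\,P(E\text{ is bad}),$$

$$\mathbb E\big[\mathbf 1\{|E|\le2Ks\}\,\#\{i\notin E:E+i\text{ is bad}\}\big]\le(2Ks+1)\frac{Kn}s\,P(E\text{ is bad}).$$

For a fixed $\delta>0$, let $\Omega$ be the event that

- $E$ is good, $|E|\le2Ks$, and $C_0M^2\kappa(E)\le\tau$;
- $E-i$ is bad for at most $\delta s$ members $i$;
- $E+i$ is bad for at most $\delta n$ non-members $i$.

By (2), (3), Lemma 2 and Markov's inequality,

$$P(\Omega^c)\le C\varepsilon/\beta^2+Ce^{-cs\beta^2}.\tag{7}$$

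If $r=0$, the last term can be replaced by $Ce^{-cs}$.

Work on $\Omega$. If $i$ is $\beta$-influential and $E-i$ is good, then (5) gives $g_i(E)\ge2(\beta-2\tau)^2-5\tau\ge\beta^2$. If $i\notin E$ and $E+i$ is good, it gives $g_i(E)\le5\tau$. Consequently, with $A=\{i:g_i(E)>\beta^2/2\}$,

$$|A|\le\delta n+2Ks\le2\delta n,\qquad \#\{i\in E:g_i(E)\ge\beta^2\}\ge N_\beta(E)-\delta s.\tag{8}$$

The set $A$ is a cut of the functions $f_i-\beta^2/2$ on $\mathbb R^{k+r}$, and these functions do not depend on $E$. Apply Lemma 4 with $\eta/3$, and choose $\delta=\min(\delta_0/2,\eta/3)$. On the intersection of its event with $\Omega$,

$$N_\beta(E)<\frac{k+r}2+\frac{2\eta s}3\le\frac k2+\eta s.$$

Thus $P\{N_\beta(E)\ge k/2+\eta s\}\le P(\Omega^c)+Ce^{-cs}$. Substitute (7), rearrange, and take the infimum over $Q$. $\square$

*Proof of Theorem 2.* Keep $\varepsilon$ and $\tau$ as above. Take $\delta=\min(\delta_0/2,\eta/3)$, where $\delta_0$ comes from Lemma 4 with $\eta/3$. For $i\in e$, let

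$$b_i(e)=\frac{\#\{j\in G(i)\setminus e:e-i+j\text{ is bad}\}}{|G(i)|}.$$

A replacement preserves $|e|$ and, by (2), changes $P(e)$ by a factor of at most $K^2$. The bijection $(e,i,j)\mapsto(e-i+j,j,i)$ therefore gives

$$\mathbb E\Big[\mathbf 1\{|E|\le2Ks\}\sum_{i\in E}b_i(E)\Big]\le2K^3s\,P(E\text{ is bad}).$$

Outside an event of probability at most $C\varepsilon/\beta^2+Ce^{-cs}+Ce^{-cs\beta^2/h^2}$, it follows that $E$ is good, $C_0h^2\kappa(E)\le\tau$, and at most $\delta s$ members have $b_i(E)>\delta$.

Let $A$ consist of all nodes $i$ such that $g_i(E)>g_j(E)$ for at least $(1-2\delta)|G(i)|$ nodes $j\in G(i)$. By (5) with $e'=E-i+j$, every irreplaceable member with $b_i(E)\le\delta$ belongs to $A$. Hence $|E\cap A|\ge N'_{\beta,\delta}(E)-\delta s$.

Within each group, $A$ is an upper level set of $g_i(E)$ containing at most a fraction $2\delta$ of the nodes. Thus $|A|\le2\delta n$, and $A$ is a cut of the functions $(u,v,t)\mapsto f_i(u,v)-t_{G(i)}$ on $\mathbb R^{k+r+L}$. Lemma 4 concludes the argument as in Theorem 1. $\square$

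*Proof of Proposition 2.* Let $\phi$ equal zero below $\beta^2/2$, equal one above $\beta^2$, and be linear in between. Define

$$W=\sup_{u,v}\sum_i\{E_i-\rho_i(V)\}\phi(f_i(u,v)),$$

where $\|u\|\max_i\|z_i\|\le\Lambda$ and $\|v\|\le M$. Use $\Omega$ from the proof of Theorem 1 with $\delta=\eta/(4K+2)$. On $\Omega\cap\{N_\beta(E)\ge\eta s\}$, evaluating at $(\bar U(E),\bar V(E))$ and using (8) gives $W\ge\eta s-(2K+1)\delta s=\eta s/2$.

The contraction inequality states that applying $\lambda$-Lipschitz maps coordinatewise multiplies the expected supremum of a Rademacher sum by at most $\lambda$ (Ledoux & Talagrand, 1991). Symmetrizing given $V$ and applying this inequality, with independent signs $\epsilon_i$, gives

$$\mathbb EW\le\frac4{\beta^2}\,\mathbb E\sup_{u,v}\sum_i\epsilon_iE_i(z_i^\top u-\zeta_i^\top v)\le\frac{4(\Lambda+M^2)\sqrt{Ks}}{\beta^2}.$$

Evaluating at $(0,0)$ shows that $\mathbb EW_-\le\sqrt{Ks}$. Markov's inequality for $W_+$ now yields

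$$P\{N_\beta(E)\ge\eta s\}\le P(\Omega^c)+\frac{C(\Lambda+1)}{\beta^2\sqrt s}.$$

Use (7) and $e^{-cs\beta^2}\le C/(s\beta^2)$. $\square$

*Proof of Theorem 3.* For a generator $Q$, put $p_i=\sigma(a_i+z_i^\top U)$ and $D=\sum_iw_i^2p_i(1-p_i)$. Let $\psi_t(x)=P(\sqrt x\,|\xi|\le t)$, which is decreasing and uniformly continuous on $[0,\infty)$. Uniformly over generators,

$$Q\{|X-w(E)|\le t\sqrt s\mid U,X\}\le\psi_t(D/s)+o(1).\tag{9}$$

Indeed, if $D\ge\sqrt s$, the Berry–Esseen error for $w(E)$ is at most $Cs^{-1/4}$, and among intervals of a given length the centered one has the largest Gaussian mass. If $D<\sqrt s$, then $\psi_t(D/s)=1-o(1)$. When $X$ is the conditional mean of $w(E)$, equality holds in (9) up to $o(1)$, using Chebyshev's inequality in the second case.

Fix $\epsilon\in(0,1)$. Let $\mathcal E$ be the set of hyperlinks satisfying the conclusion of Lemma 4, with $\eta=\epsilon$, for the functions $a_i+z_i^\top u-\sigma^{-1}(\epsilon)$. Then $P(\mathcal E)\to1$. We claim that, uniformly over generators,

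$$Q\{E\in\mathcal E,\ D<S_k(E)-(4K+3)\epsilon s\}\to0.\tag{10}$$

Condition on $U$. If $\sum_ip_i>4Ks$, then $|E|\le2Ks$ has probability $O(1/s)$. Otherwise the cut $A=\{i:p_i>\epsilon\}$ has at most $4Ks/\epsilon\le\delta_0n$ elements. For $E\in\mathcal E$, this implies

$$\sum_{i\in E\setminus A}w_i^2\ge S_k(E)-\epsilon s-1.$$

By Chebyshev's inequality, except with probability $O(1/s)$,

$$\sum_{i\in E\setminus A}w_i^2\le\sum_{i\notin A}w_i^2p_i+\epsilon s\le D+(4K+1)\epsilon s.$$

These two bounds prove (10).

For part (i), the assumption on $Q_E$ gives $Q(\mathcal E)\to1$ and $\mathbb E_Q\psi_t(S_k(E)/s)=\mathbb E_P\psi_t(S_k(E)/s)+o(1)$. Combining (9) and (10), and then letting $\epsilon\downarrow0$, proves the inequality.

For attainment, order the nodes by decreasing $|w_i|$. Stop when $\lfloor(k-r-1)/2\rfloor$ members have been found, or at $n$ if there are fewer. Set

$$X=w(F)+\sum_{i>T}w_i\rho_i(V).$$

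By Proposition 1, the resulting law belongs to $\mathcal G_k$, and its hyperlink marginal is $P_E$. Given $(V,T,F)$, the difference $w(E)-X$ is a centered sum of independent terms with variance

$$\sum_{i>T}w_i^2\rho_i(V)\{1-\rho_i(V)\}=\sum_{i\in E\setminus F}w_i^2+o_p(s)=S_k(E)+o_p(s).$$

The argument for equality in (9) completes part (i).

For part (ii), the upper bound is Proposition 1 with $T=n$. For the lower bound, fix $t>0$ and consider

$$B=\{E\in\mathcal E,\ 2|E|\ge k+\eta s,\ |X-w(E)|\le t\sqrt s\}.$$

We have $P(B)=P(2|E|\ge k+\eta s)-o(1)$. On $B$, $S_k(E)\ge c_0^2\eta s/2$. For small enough $\epsilon$, (9) and (10) give $Q(B)\le\psi_t(c_0^2\eta/4)+o(1)$, uniformly over $Q$. Let $n\to\infty$ and then $t\downarrow0$. $\square$

*Proof of Corollary 1.* If $d_{\rm TV}(P,Q)=\varepsilon$, then Hoeffding's inequality and a coupling give

$$1-2e^{-m\varepsilon^2/2}\le d_{\rm TV}(P^{\otimes m},Q^{\otimes m})\le m\varepsilon.$$

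It therefore suffices to prove $m\Delta_k\to0$ above the threshold and $m\Delta_k^2\to\infty$ below it.

Suppose $k\ge2\ell+\eta s$. Apply Proposition 1, scanning $J$ in (a), all nodes in (b) and (d), and up to the $\ell$-th member in (c). Bernstein's inequality given $V$ yields $\Delta_k\le e^{-cs}=o(1/m)$. In (c), $\Delta_k=0$ because $|F|\le\ell$.

Now suppose $k\le2\ell-\eta s$. We apply Theorems 1 and 2 with $\eta/8$. The function $v\mapsto\sum_{i\in J}\rho_i(v)$ is $Cs$-Lipschitz. By compactness, balls of a fixed radius centered in $\operatorname{supp}\mu$ have $\mu$-mass bounded away from zero. Chebyshev's inequality given $V$ then shows that

$$P\{|E\cap J|\ge\ell(J)-\eta s/8\}\ge c.\tag{11}$$

In (c), $N_1(E)=\min(|E|,\ell)$, so $\Delta_k\ge c$. In (d), all members are $1$-influential when $|E|=\ell+1$. By Stirling's formula this event has probability at least $cs^{-1/2}$, so $\Delta_k\ge cs^{-1/2}$. Both bounds suffice.

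For model (1), the conditional density of $\gamma+b^\top V+\xi$ given $e$ is bounded below on $[-1,1]$. Translating this law by $x$ therefore changes its distribution function at zero by at least $c\min(|x|,1)$. Together with (4) and Pinsker's inequality, this gives, for $e,e'$ and $y$ as in Lemma 1,

$$I(e,e')\ge c_1\min\{|w(e)-w(e')|,1\}-C\|y\|\sqrt{\kappa(e)},\tag{12}$$

where $c_1\in(0,1]$ is a constant.

In (a), take $\beta=c_1w_0/2$. By (12) and Lemma 2, all members of $E\cap J$ are $\beta$-influential with probability tending to one. Theorem 1 and (11) give $\Delta_k\ge cw_0^2\gg m^{-1/2}$.

In (b), choose $\epsilon\to0$ slowly enough that $\epsilon w_0$ still satisfies the assumed lower bounds on $w_0$. Put $\beta=c_1\epsilon w_0/2$, and choose $h\le1$ with $s^{-1/r}\ll h\ll\beta\sqrt s$. A grid gives a partition with $L=O(h^{-r})=o(s)$ groups. Take $\delta$ from Theorem 2.

Call $i$ *exceptional* if $|\omega_j-\omega_i|<\epsilon$ for more than $\delta|G(i)|/2$ nodes $j\in G(i)$. The expected number of exceptional nodes is at most

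$$\frac2\delta\big\{L+n\Pr(|\omega_1-\omega_2|<\epsilon)\big\}=o(n).$$

With probability tending to one over the weights, there are thus $o(n)$ exceptional nodes. Fix such weights. By (2), $E$ contains $o_p(s)$ exceptional nodes. With $p=Ks/n$, the expected number of members lying in groups with $|E\cap G|>\delta|G|/2$ is at most

$$\frac2\delta\sum_G\frac{\mathbb E|E\cap G|^2}{|G|}\le\frac2\delta(pL+p^2n)=o(s).$$

Since $h\sqrt{\kappa(E)}=o_p(\beta)$, inequality (12) shows that all remaining members are $(\beta,\delta)$-irreplaceable with probability tending to one. Hence $N'_{\beta,\delta}(E)=|E|-o_p(s)$. As $s\beta^2/h^2\to\infty$, Theorem 2 and (11) give $\Delta_k\ge c\beta^2\gg m^{-1/2}$. $\square$
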